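\documentclass[journal]{IEEEtran}
\usepackage{amssymb, amsthm, amsmath, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\MSE}{{\sf MSE}}
\newcommand{\mmse}{{\sf mmse}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\RAT}{\Rc_{\sf AT}}
\def\eps{\epsilon}
\DeclareMathOperator\E{\sf E}
\let\P\relax
\DeclareMathOperator\P{\sf P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{An Ambiguity Term in the Rate-MSE Region of Integrated Communication and Bayesian Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
In integrated sensing and communication with a fixed random state, the tradeoff between rate and mean-squared error (MSE) has been expressed through the asymptotically tight Bayesian Cram\'er-Rao bound (ATBCRB). We determine how far this description extends for finite alphabets, smooth positive sensing channels, and a continuous, compactly supported prior density on $\RR^d$. Let $D=|\Xc|(|\Yc|-1)$ exceed $d$. For a generic sensing channel the state is then almost surely identifiable, and we find the exact rate-MSE region. If $D\ge d+3$, it is the ATBCRB region. If $D=d+2$, confusion between distant states adds an explicit term of the same order $n^{-1}$ as the ATBCRB. If $D=d+1$, this term has order $n^{-1/2}$ whenever it is nonzero. Hence the ATBCRB region is generically exact if and only if $D\ge\min\{d+3,2d+1\}$. In a four-input example, the ATBCRB underestimates the optimal MSE by an arbitrarily large factor, and the composition that minimizes it has infinite normalized MSE.
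\end{abstract}
\begin{IEEEkeywords}
Integrated sensing and communication, Bayesian Cram\'er-Rao bound, almost sure identifiability, transversality, constant composition codes
\end{IEEEkeywords}

\section{Introduction}
In integrated sensing and communication (ISAC), one codeword carries a message and probes an unknown state. Seo \cite{Seo} studied a scalar state that is drawn from a prior and stays fixed over the block. For finite alphabets, he expressed the tradeoff between rate and mean-squared error (MSE) through the asymptotically tight Bayesian Cram\'er-Rao bound (ATBCRB) of \cite{AT}. In his formula, $n$ times the MSE tends to the prior mean of the inverse Fisher information. Y{\i}lmaz \emph{et al.} \cite{YLJC} gave the corresponding formula for vector states and Gaussian multi-antenna channels, assuming a differentiable and almost surely invertible target response. A classical-quantum version appears in \cite[App.~A]{KM}.

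These formulas are local: they account only for confusion between nearby states. The classical efficiency theory behind them \cite{IH} assumes that distinct states give distinct output laws and that the Fisher information is nonsingular. If a $d$-dimensional state acts on $D$ free channel parameters, these properties are generic only when $D\ge 2d+1$ \cite{Whitney}. However, $D\ge d+1$ already suffices to identify the state \emph{almost surely}. This distinction is familiar in array processing \cite{WZ} and in analog compression \cite{WV,ABDKR}. Between the two thresholds, the ambiguous states have probability zero, but states close to them can produce errors of constant size.

We compute the cost of these errors in the finite-alphabet model of \cite{Seo}. Throughout, $D>d$, the sensing channel is smooth and positive, and the prior density is continuous with compact support. The contributions are as follows.
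\begin{itemize}
\item Under a transversality condition that holds for almost every channel, Thm.~\ref{thm:main} gives the exact rate-MSE region. For $D\ge d+3$ the ATBCRB formula holds even if there are ambiguous states and the Fisher information is singular at some states. For $D=d+2$ and $D=d+1$, an explicit ambiguity term enters both the converse and the achievability.

\item Cor.~\ref{cor:threshold} shows that $D\ge\min\{d+3,2d+1\}$ is the exact range in which the ATBCRB formula is generically valid. Below it, the formula fails on an open set of channels with everywhere nonsingular Fisher information. This includes scalar states with binary input and output, so the regularity conditions in \cite[Thm.~1]{Seo} must contain a global hypothesis. Almost sure identifiability is not enough.

\item Sec.~\ref{sec:num} evaluates the new term in closed form for an example. It can exceed the ATBCRB by any factor, and it can force the code to spend a positive fraction of the block on an input that the ATBCRB would discard.
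\end{itemize}

Large errors caused by ambiguity are a classical subject \cite{VanTrees}, and bounds such as \cite{ZZ} are designed to detect them. The closest work known to us concerns maps with self-intersections. The dimension of generic self-intersections is treated in \cite{SYC}, whose notion of ``almost every'' we use. The scaling $\eps^{D-d}$ for the probability of lying within $\eps$ of one was proposed in \cite{SSOY}. Bara\'nski, Gutman, and \'Spiewak \cite{BGS} prove pointwise H\"older regularity of almost sure inverses. To our knowledge, neither the exact Bayes risk in this regime nor the threshold $d+3$ has been obtained before.

\section{Formulation \& Preliminary}
\subsection{Formulation}
We use the model of \cite{Seo} with a vector state. The state $S$ has a continuous density $f$ on $\RR^d$ with compact support $\Sc=\mathrm{cl}\{f>0\}$. Given a codeword $x^n$ and $S=s$, the decoder and the estimator observe $\tilde Y^n$ and $Y^n$, respectively, with law
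\begin{align*}
\prod_{i=1}^n V_s(\tilde y_i|x_i)\,W(y_i|x_i,s).
\end{align*}
All alphabets are finite. The communication channel $V_s$ is continuous in $s$. The sensing channel $W(y|x,s)$ is positive and $C^\infty$ in $s$ on a neighborhood of $\Sc$.

A $(2^{nR},n)$ code has an open-loop encoder, a decoder, and an estimator $\hat s(y^n|x^n)\in\RR^d$ that knows the codeword. The error probability $P_e^{(n)}$ is averaged over the message and the state, and
\begin{align*}
\MSE(\hat s|x^n)=\E|S-\hat s(Y^n|x^n)|^2 .
\end{align*}
Its minimum over $\hat s$, attained by the posterior mean, is denoted by $\mmse(x^n)$. For $\gamma>0$, let $\Rc_\gamma$ be the closure of the set of pairs $(R,\alpha)\in\RR_+^2$ for which some sequence of codes has $P_e^{(n)}\to0$ and
\begin{align*}
\limsup_{n\to\infty}\ \max_{x^n}\ n^\gamma\,\MSE(\hat s|x^n)\le\alpha,
\end{align*}
where the maximum is over the codebook. The region studied in \cite{Seo} is $\Rc_1$. We write $I_{\min}(p)=\min_{s\in\Sc}I(p,V_s)$, which is continuous and concave in the input distribution $p$.

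\subsection{Preliminary}
Fix $y_0\in\Yc$ and identify the sensing channel with the map
\begin{align*}
F(s)=\big(W(y|x,s)\big)_{x\in\Xc,\,y\ne y_0}\in\RR^D,
\end{align*}
where $D=|\Xc|(|\Yc|-1)$. We assume that
\begin{align*}
k:=D-d\ge1 .
\end{align*}
Let $G_p(s)$ be the $D\times D$ matrix of the quadratic form
\begin{align*}
v\mapsto\sum_{x\in\Xc}p(x)\sum_{y\in\Yc}\frac{v(x,y)^2}{W(y|x,s)},
\end{align*}
where $v(x,y_0):=-\sum_{y\ne y_0}v(x,y)$. It depends on $s$ only through $F(s)$. It is positive definite when $p$ is positive, meaning that $p(x)>0$ for all $x$. The Fisher information per symbol is $J_p(s)=F'(s)^{\sf T}G_p(s)F'(s)$. The formula of \cite{Seo}, in the vector form used in \cite{YLJC}, is
\begin{align*}
A(p):=\E\big[\tr J_p^{-1}(S)\big].
\end{align*}
Let $\RAT$ be the closure of the set of pairs with $R\le I_{\min}(p)$ and $\alpha\ge A(p)$ for some positive $p$.

The set of \emph{ambiguous pairs} is
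\begin{align*}
\Gamma=\{(s,t)\in\Sc^2: s\ne t,\ F(s)=F(t)\}.
\end{align*}
We call the sensing channel \emph{transversal} if the following hold.
\begin{itemize}
\item[(T1)] The map $(s,t)\mapsto F(t)-F(s)$ has rank $D$ at every point of $\Gamma$.
\item[(T2)] The map $(s,u)\mapsto F'(s)u$, with $u$ on the unit sphere, has rank $D$ at each of its zeros with $s\in\Sc$.
\item[(T3)] For almost every $(s,t)\in\Gamma$, both $F'(s)$ and $F'(t)$ have rank $d$, and no third state in $\Sc$ has the same value of $F$.
\end{itemize}
By (T1), $\Gamma$ lies in a manifold of dimension $d-k$, and it is empty if $k>d$. Condition (T3) refers to the surface measure $\sigma$ of this manifold, which is the counting measure if $k=d$. The zero sets in (T1) and (T2) have dimension less than $d$. Hence, for almost every $s\in\Sc$, the matrix $F'(s)$ has rank $d$ and $s$ belongs to no ambiguous pair.

Almost every small perturbation of any channel is transversal, in the following sense.

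\begin{lemma}\label{lem:generic}
For every $F$ and Lebesgue-almost every polynomial map $Q:\RR^d\to\RR^D$ of degree at most two, $F+Q$ satisfies (T1)--(T3).
\end{lemma}
\begin{IEEEproof}
Put $\tilde F=F+Q$. For distinct $r,s,t$ near $\Sc$ and $|u|=1$, consider the four maps
\begin{gather*}
\tilde F(t)-\tilde F(s),\qquad \tilde F'(s)u,\\
\big(\tilde F(t)-\tilde F(s),\,\tilde F(r)-\tilde F(s)\big),\quad
\big(\tilde F(t)-\tilde F(s),\,\tilde F'(s)u\big).
\end{gather*}
A quadratic polynomial can take any values at three points. It can also take any value and gradient at one point together with any value at another. So each map is onto as an affine function of $Q$. By the parametric transversality theorem \cite[Ch.~2, \S3]{GP}, zero is a regular value of all four for almost every $Q$.

The first two maps give (T1) and (T2). The zero sets of the last two are manifolds of dimensions $d-2k$ and $d-2k-1$, and are empty if the dimension is negative. Their projections to $(s,t)$ are therefore $\sigma$-null. By the symmetry of $\Gamma$, this gives (T3).
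\end{IEEEproof}

\section{Main Result}
We first define the ambiguity term. Let $\phi$ be the standard normal density on $\RR^k$. For $a,b>0$, put
\begin{align*}
H_k(a,b)=\iint_{\RR^k\times\RR^k}\frac{a\phi(z)\,b\phi(z')}{a\phi(z)+b\phi(z')}\,dz\,dz',
\end{align*}
and put $H_k=0$ if $ab=0$. The integrand is at most $\sqrt{ab\,\phi(z)\phi(z')}$, so $H_k$ is finite. For $k=2$, the substitutions $\xi=ae^{-|z|^2/2}$ and $\xi'=be^{-|z'|^2/2}$ give
\begin{align}
H_2(a,b)&=2\pi\int_0^a\!\!\int_0^b\frac{d\xi'\,d\xi}{\xi+\xi'}\nonumber\\
&=2\pi\Big(a\ln\frac{a+b}{a}+b\ln\frac{a+b}{b}\Big).\label{eq:H2}
\end{align}
For positive $p$, define
\begin{align*}
\lambda_p(s)&=\sqrt{\det J_p(s)/\det G_p(s)},\\
d\mu&=\det\big(F'(s)F'(s)^{\sf T}+F'(t)F'(t)^{\sf T}\big)^{-1/2}d\sigma,\\
B(p)&=\frac12\int_\Gamma|s-t|^2H_k\big(f(s)\lambda_p(t),f(t)\lambda_p(s)\big)\,d\mu .
\end{align*}

\begin{theorem}\label{thm:main}
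In the model of Sec.~II, let the sensing channel be transversal, and put
\begin{align*}
\big(\gamma,\alpha^*(p)\big)=
\begin{cases}
\big(1,\ A(p)\big), & D\ge d+3,\\
\big(1,\ A(p)+B(p)\big), & D=d+2,\\
\big(\tfrac12,\ B(p)\big), & D=d+1.
\end{cases}
\end{align*}
Then $\alpha^*(p)$ is finite for every positive $p$, and $\Rc_\gamma$ is the closure of the set of pairs $(R,\alpha)\in\RR_+^2$ such that, for some positive $p$,
\begin{align*}
R\le I_{\min}(p),\qquad \alpha\ge\alpha^*(p).
\end{align*}
\end{theorem}

The three cases have a simple source. Ambiguous states form a set of codimension $k$, so $S$ falls within the noise level $n^{-1/2}$ of this set with probability of order $n^{-k/2}$. This competes with the local error $n^{-1}$. If $k=1$ and $B=0$, the theorem says only that the MSE is $o(n^{-1/2})$.

The theorem rests on the following estimation result, which is proved in Secs.~\ref{sec:lemmas} and \ref{sec:prop}.

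\begin{proposition}\label{prop:mmse}
Under the assumptions of Thm.~\ref{thm:main}, if the types $p_n$ of $x^n$ converge to a positive $p$, then $n^\gamma\mmse(x^n)\to\alpha^*(p)<\infty$.
\end{proposition}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:main}]
The reduction to constant composition codes follows \cite{Seo}.

\textbf{Achievability:} Fix a positive $p$, and let $R<I_{\min}(p)$ or $R=0$. There are constant composition codes with types $p_n\to p$ and a universal decoder whose error probability vanishes for every $s$ \cite[Ch.~10]{CK}. It then vanishes on average over $S$. With the posterior mean as the estimator, all codewords have the same MSE, which Prop.~\ref{prop:mmse} evaluates.

\textbf{Converse:} Take codes that achieve $(R,\alpha)$. Keep the half of the messages with the smallest error probabilities, and among these keep the most frequent type $p_n$. The subcode has rate at least $R-o(1)$. Its error probability $e_n(s)$ in state $s$ satisfies $\E e_n(S)\to0$. Pass to a subsequence on which $p_n\to p$ and $e_n(S)\to0$ almost surely. Fano's inequality and the concavity of mutual information give
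\begin{align*}
(1-e_n(s))(R-o(1))\le I(p_n,V_s)+1/n .
\end{align*}
Hence $R\le I(p,V_s)$ on a dense subset of $\Sc$, and $R\le I_{\min}(p)$ by continuity.

The limit $p$ need not be positive. Append $\lfloor\eta n\rfloor$ copies of each letter to a codeword of type $p_n$. This cannot increase $\mmse$, and the new types tend to $p^\eta=(p+\eta)/(1+\eta|\Xc|)$. By Prop.~\ref{prop:mmse},
\begin{align}
\alpha\ge\liminf_n n^\gamma\mmse(x^n)\ge\frac{\alpha^*(p^\eta)}{(1+\eta|\Xc|)^{\gamma}}.\label{eq:pad}
\end{align}
So the pair $\big(\min\{R,I_{\min}(p^\eta)\},(1+\eta|\Xc|)^\gamma\alpha\big)$ satisfies both inequalities of the theorem for $p^\eta$. It tends to $(R,\alpha)$ as $\eta\to0$.
\end{IEEEproof}

\subsection{Three Lemmas}\label{sec:lemmas}
Fix $x^n$ as in Prop.~\ref{prop:mmse}, with $n$ large. Constants $c,C>0$ depend only on $F$, $f$, and $p$, and may change from line to line. Let $\hat F\in\RR^D$ be the conditional type of $Y^n$ given $x^n$. Hoeffding's inequality gives
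\begin{align}
\P\big(|\hat F-F(s)|\ge\eps\,\big|\,S=s\big)\le Ce^{-cn\eps^2}.\label{eq:hoeff}
\end{align}
We use the standard device of drawing a second sample $S'$ from the posterior, conditionally independent of $S$ given $Y^n$. Then
\begin{align}
\mmse(x^n)=\tfrac12\E|S-S'|^2,\label{eq:replica}
\end{align}
and $(S,S')$ has the symmetric density
\begin{align*}
q_n(s,t)=f(s)\,\E\big[f(t|Y^n)\,\big|\,S=s\big].
\end{align*}

\begin{lemma}\label{lem:conf}
Let $E\subset\Sc^2$ be a symmetric Borel set. Let $g:\Sc\to[0,\infty]$ be measurable, with $|F(t)-F(s)|\ge g(s)$ on $E$. Then
\begin{align*}
\P\big((S,S')\in E\big)\le C\int_\Sc f(s)\,e^{-cng(s)^2}ds .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Given $Y^n$, the samples $S$ and $S'$ are exchangeable. So the probability is at most twice the probability that $(S,S')\in E$ and $|\hat F-F(S')|\le|\hat F-F(S)|$. On that event $g(S)\le2|\hat F-F(S)|$, and \eqref{eq:hoeff} applies.
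\end{IEEEproof}

The next lemma controls confusions at every distance $r$, including those near states where $J_p$ is singular. The factor $r+\eps$ in \eqref{eq:vol} is what makes the sum over scales converge when $k=2$. With $\min\emptyset=\infty$, put
\begin{align*}
g_r(s)=\min\{|F(t)-F(s)|: t\in\Sc,\ r/2\le|t-s|\le r\}.
\end{align*}

\begin{lemma}\label{lem:vol}
For all $r,\eps>0$,
\begin{align}
\vol\{s\in\Sc: g_r(s)\le\eps r\}\le C\eps^k(r+\eps).\label{eq:vol}
\end{align}
Consequently, for each $c>0$ there is a $C$ such that
\begin{align}
\int_\Sc e^{-cng_r(s)^2}ds\le\frac{Cr}{(r\sqrt n)^{k}}+\frac{C}{(r\sqrt n)^{k+1}}.\label{eq:shell}
\end{align}
\end{lemma}
\begin{IEEEproof}
Extend $F$ smoothly to $\RR^d$ without changing it near $\Sc$. For $|u|=1$ and $\tau\in\RR$, define the smooth map
\begin{align*}
\Delta(s,u,\tau)=\int_0^1F'(s+a\tau u)u\,da .
\end{align*}
It satisfies $\tau\Delta=F(s+\tau u)-F(s)$. Let $K$ be the compact set of triples with $s\in\Sc$, $\tau\ge0$, and $s+\tau u\in\Sc$. We claim that every point of $K$ has a bounded neighborhood $U$ such that
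\begin{align}
\vol\big(U\cap\{|\Delta|\le\eps,\ |\tau|\le r\}\big)\le C\eps^Dr\label{eq:tube}
\end{align}
for all $\eps,r>0$. There are three cases.
\begin{itemize}
\item If $\Delta\ne0$ at the point, the set is empty for small $\eps$, and its volume is always at most $Cr$.
\item If $\Delta=0$ and $\tau>0$, then $\Delta$ has rank $D$ by (T1), so it is part of a local coordinate system. The volume is at most $C\eps^D$, and the set is empty for small $r$.
\item If $\Delta=0$ and $\tau=0$, then $(\Delta,\tau)$ has rank $D+1$ by (T2), so it is part of a local coordinate system.
\end{itemize}
By compactness, \eqref{eq:tube} holds when $U$ is the $\eps_0$-neighborhood of $K$, for some small $\eps_0>0$.

For $\eps\ge\eps_0$, \eqref{eq:vol} is trivial. Let $\eps<\eps_0$ and $g_r(s)\le\eps r$. Then some $(s,u,\tau)\in K$ has $\tau\le r$ and $|\Delta|\le2\eps$. The points $(u',\tau')$ within distance $\eps$ of $(u,\tau)$ have measure at least $c\eps^d$. For each of them, $(s,u',\tau')\in U$, $|\Delta(s,u',\tau')|\le C\eps$, and $|\tau'|\le r+\eps$. Fubini's theorem and \eqref{eq:tube} give
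\begin{align*}
c\eps^d\vol\{g_r\le\eps r\}\le C\eps^D(r+\eps),
\end{align*}
which is \eqref{eq:vol}. Finally, the integral in \eqref{eq:shell} equals
\begin{align*}
\int_0^\infty2c\xi e^{-c\xi^2}\vol\{\sqrt n\,g_r\le\xi\}\,d\xi ,
\end{align*}
and we apply \eqref{eq:vol} with $\eps=\xi/(r\sqrt n)$.
\end{IEEEproof}

The last lemma is a Laplace approximation with one or two modes. At a state $s$ where $F'(s)$ has rank $d$, let $\|\cdot\|$ be the norm defined by $G_p(s)$. Let $\Pi_s$ be the orthogonal projection, in this norm, onto the orthogonal complement of the range of $F'(s)$. Put
\begin{align*}
\rho(s)=(2\pi)^{d/2}f(s)\big/\sqrt{\det J_p(s)} .
\end{align*}

\begin{lemma}\label{lem:post}
(a) For each $\eta>0$ and all large $n$, we have $n^{-d/2}q_n(s,t)\le Cf(s)$ whenever $f(t)\ge\eta$.

(b) Let $s,t$ be states, possibly equal, with $f(s)f(t)>0$. Suppose that $\{r\in\Sc:F(r)=F(s)\}=\{s,t\}$ and that $F'$ has rank $d$ at $s$ and $t$. If $s_n\to s$, $t_n\to t$, and $\sqrt n(F(t_n)-F(s_n))\to v$, then
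\begin{align*}
n^{-d/2}q_n(s_n,t_n)\to q(s,t,v):=f(s)f(t)\E\Big[\frac{e^{-\|Z-v\|^2/2}}{\Lambda}\Big],
\end{align*}
where $Z\sim\Nc(0,G_p^{-1}(s))$ and
\begin{align*}
\Lambda=\rho(s)e^{-\|\Pi_sZ\|^2/2}+\mathbf 1\{s\ne t\}\rho(t)e^{-\|\Pi_t(Z-v)\|^2/2}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
(a) By uniform continuity, $f\ge f(t)/2$ on the ball of radius $n^{-1/2}$ around $t$. For any $y^n$, the log-likelihood $\ell$ has Hessian bounded by $Cn$ on this ball. Its average over the ball is thus at least $\ell(t)-C$. Jensen's inequality gives
\begin{align*}
\int fe^{\ell}\ge cn^{-d/2}f(t)e^{\ell(t)},
\end{align*}
that is, $f(t|y^n)\le Cn^{d/2}$.

(b) The likelihood of a state $r$ is proportional to $e^{-nK_n(r)}$, where $K_n(r)$ is the conditional relative entropy, in nats, of $\hat F$ with respect to $F(r)$ given $p_n$. Under $S=s_n$, the central limit theorem gives $Z_n:=\sqrt n(\hat F-F(s_n))\to Z$ in law. By Skorokhod's representation we may assume almost sure convergence. For fixed $h\in\RR^d$, Taylor expansion gives
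\begin{align*}
nK_n(s_n+h/\sqrt n)&\to\tfrac12\|Z-F'(s)h\|^2,\\
nK_n(t_n+h/\sqrt n)&\to\tfrac12\|Z-v-F'(t)h\|^2 .
\end{align*}
Pinsker's inequality gives $K_n(r)\ge c|\hat F-F(r)|^2$. In a small neighborhood of $s$, the rank condition bounds $|F(r)-F(s_n)|/|r-s_n|$ from below. So, for each realization, $e^{-nK_n(s_n+h/\sqrt n)}$ is dominated there by a Gaussian function of $h$. The same holds near $t$. On the rest of $\Sc$, $K_n$ is eventually bounded away from zero. Dominated convergence and Gaussian integration over $h$ yield
\begin{align*}
n^{d/2}\int f(r)e^{-nK_n(r)}dr\to\Lambda .
\end{align*}
Hence $n^{-d/2}f(t_n|Y^n)\to f(t)e^{-\|Z-v\|^2/2}/\Lambda$ almost surely. These variables are bounded by the proof of (a), so their expectations converge.
\end{IEEEproof}

\subsection{Proof of Prop.~\ref{prop:mmse}}\label{sec:prop}
Fix $L\ge1$ and $0<\delta\le1$. Let $\omega(a)=\min\{1,(a-1)^+\}$ and
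\begin{align*}
\chi(s,t)=\tfrac12|s-t|^2\,\omega(|s-t|/\delta).
\end{align*}
For large $n$, \eqref{eq:replica} splits as $\mmse(x^n)=T_1+T_2+T_3$, where
\begin{align*}
T_1&=\tfrac12\E\big[|S-S'|^2;\ |S-S'|\le L/\sqrt n\big],\\
0\le T_2&\le\E\big[|S-S'|^2;\ L/\sqrt n<|S-S'|\le2\delta\big],\\
T_3&=\E\chi(S,S').
\end{align*}

\textbf{Small errors:} For almost every $s$ with $f(s)>0$, Lemma~\ref{lem:post}(b) applies with $s_n=t=s$, $t_n=s+h/\sqrt n$, and $v=F'(s)h$. Write $Z=\Pi_sZ+F'(s)\zeta$, so that $\zeta\sim\Nc(0,J_p^{-1}(s))$ and
\begin{align*}
\|Z-v\|^2=\|\Pi_sZ\|^2+(\zeta-h)^{\sf T}J_p(s)(\zeta-h).
\end{align*}
Thus $q(s,s,v)$ is $f(s)$ times the $\Nc(0,2J_p^{-1}(s))$ density at $h$. By Scheff\'e's lemma, $(S,\sqrt n(S'-S))$ converges in total variation to $(S,N)$, where $N\sim\Nc(0,2J_p^{-1}(S))$ given $S$. Therefore
\begin{align}
nT_1\to A_L:=\tfrac12\E\big[|N|^2;|N|\le L\big],\label{eq:T1}
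\end{align}
and $A_L\uparrow A(p)$ as $L\to\infty$.

\textbf{Intermediate errors:} Cover the range of $T_2$ by the shells $r/2\le|s-t|\le r$, with $r=2^jL/\sqrt n\le4\delta$ and $j\ge1$. By Lemma~\ref{lem:conf} and \eqref{eq:shell}, each shell contributes at most
\begin{align*}
\frac Cn\Big(r\,(r\sqrt n)^{2-k}+(r\sqrt n)^{1-k}\Big).
\end{align*}
Since $r\sqrt n\ge1$, summing over $j$ gives
\begin{align}
T_2\le\begin{cases}C(\delta+1/L)/n,&k\ge2,\\ C\big(\delta^2/\sqrt n+(\ln n)/n\big),&k=1,\end{cases}\label{eq:T2}
\end{align}
with $C$ independent of $L$ and $\delta$.

\textbf{Large errors:} We show that
\begin{align}
n^{k/2}T_3\to B_\delta:=\int_\Gamma\chi\,H_k\big(f(s)\lambda_p(t),f(t)\lambda_p(s)\big)d\mu .\label{eq:T3}
\end{align}
Here $B_\delta$ is finite by compactness, and $B_\delta\uparrow B(p)$ as $\delta\to0$.

Let $g^\delta=\min_{j\ge1}g_{2^j\delta}$. Since $\Sc$ is bounded, only finitely many $j$ matter, and \eqref{eq:shell} gives $\int_\Sc e^{-cn(g^\delta)^2}\le C_\delta n^{-k/2}$. For $\eta,M>0$, put
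\begin{align*}
\chi_\eta(s,t)&=\chi(s,t)\,\omega\big(\max\{f(s),f(t)\}/\eta\big),\\
T_3'&=\E\big[\chi_\eta(S,S');\ |F(S')-F(S)|\le M/\sqrt n\big].
\end{align*}
We apply Lemma~\ref{lem:conf} to two sets of pairs with $|s-t|\ge\delta$. For the pairs with $\max\{f(s),f(t)\}\le2\eta$, take $g=g^\delta$ on $\{f\le2\eta\}$ and $g=\infty$ elsewhere. For the pairs with $|F(t)-F(s)|>M/\sqrt n$, take $g=\max\{g^\delta,M/\sqrt n\}$. This gives
\begin{align}
0\le n^{k/2}(T_3-T_3')\le C_\delta\big(\eta+e^{-cM^2}\big).\label{eq:trunc}
\end{align}

To evaluate $T_3'$, use a finite partition of unity on the compact set $\{(s,t)\in\Sc^2:|s-t|\ge\delta\}$. Patches on which $|F(t)-F(s)|$ is bounded away from zero contribute nothing for large $n$. By (T1), the other patches can be given coordinates $(\xi,w)$, with $w=F(t)-F(s)$ and $\xi\in\RR^{d-k}$. Write $ds\,dt=\kappa(\xi,w)\,d\xi\,dw$. By the coarea formula, $d\mu=\kappa(\xi,0)\,d\xi$. The substitution $w=v/\sqrt n$ produces the factor $n^{-D/2}=n^{-k/2}n^{-d/2}$.

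For fixed $(\xi,v)$, the point with coordinates $(\xi,v/\sqrt n)$ tends to the point $(s,t)$ with coordinates $(\xi,0)$. By Lemma~\ref{lem:post}(a) and the symmetry of $q_n$, the function $\chi_\eta n^{-d/2}q_n$ is uniformly bounded, and it tends to zero along these points if $f(s)f(t)=0$. Set $q(s,t,v)=0$ in that case. Otherwise, (T3) allows us to apply Lemma~\ref{lem:post}(b) for almost every $\xi$. Bounded convergence gives
\begin{align}
n^{k/2}T_3'\to\int_\Gamma\chi_\eta\int_{|v|\le M}q(s,t,v)\,dv\,d\mu .\label{eq:T3p}
\end{align}

It remains to integrate $q$ over $v\in\RR^D$. Change the variable to $Z-v$ and use $\|\cdot\|$-orthonormal coordinates, which gives the factor $(\det G_p(s))^{-1/2}$. The component along the range of $F'(t)$ integrates to $(2\pi)^{d/2}$. Let $z$ and $z'$ be the coordinates of $\Pi_sZ$ and $\Pi_t(Z-v)$. Since $G_p(s)=G_p(t)$,
\begin{align*}
\int q\,dv&=\iint\frac{f(s)f(t)\,\phi(z)\phi(z')\,dz\,dz'}{f(s)\phi(z)/\lambda_p(s)+f(t)\phi(z')/\lambda_p(t)}\\
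&=H_k\big(f(s)\lambda_p(t),f(t)\lambda_p(s)\big).
\end{align*}
Letting $\eta\to0$ and $M\to\infty$ in \eqref{eq:trunc} and \eqref{eq:T3p} proves \eqref{eq:T3}, by monotone convergence.

\textbf{Combining the terms:} Let $\alpha_{L,\delta}$ be $A_L$, $A_L+B_\delta$, or $B_\delta$ for $k\ge3$, $k=2$, or $k=1$, respectively. By \eqref{eq:T1}--\eqref{eq:T3}, the lower and upper limits of $n^\gamma\mmse(x^n)$ lie in the finite interval
\begin{align*}
\big[\alpha_{L,\delta},\ \alpha_{L,\delta}+C(\delta+1/L)\big].
\end{align*}
These limits do not depend on $L$ or $\delta$, and $\alpha_{L,\delta}\uparrow\alpha^*(p)$ as $L\to\infty$ and $\delta\to0$. Hence $\alpha^*(p)$ is finite and equals both limits. \hfill$\blacksquare$

\subsection{Comparison with the ATBCRB Region}
Since $A$ is convex and $I_{\min}$ is concave, the next lemma shows that choosing the composition remains a convex problem.

\begin{lemma}\label{lem:convex}
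For a transversal channel with $k\le2$, the function $B$ is convex. If some $(s,t)\in\Gamma$ has $f(s)f(t)>0$, then $\inf_pB(p)>0$. Otherwise $B=0$.
\end{lemma}
\begin{IEEEproof}
The definition of $B$ extends to all positive vectors $p$. Where $F'(s)$ has rank $d$, complete it to an invertible $D\times D$ matrix $T$. The matrix $T^{\sf T}G_p(s)T$ is linear in $p$ and has $J_p(s)$ as its leading block. The $k\times k$ Schur complement $\Sigma_p$ of this block is concave and nondecreasing in $p$, in the semidefinite order, and
\begin{align*}
1/\lambda_p(s)=\sqrt{\det\Sigma_p}\,/\,|\det T| .
\end{align*}
As $\det^{1/k}$ is concave and $k\le2$, the function $1/\lambda_p(s)$ is concave and nondecreasing. Where $f(s)f(t)>0$, the integrand of $H_k$ is the reciprocal of a positive combination of $1/\lambda_p(s)$ and $1/\lambda_p(t)$. So $B$ is convex and nonincreasing, and $B(p)\ge B(1,\dots,1)$ for every distribution $p$.

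If one pair in $\Gamma$ has $f(s)f(t)>0$, then by (T1) such pairs have positive measure, and (T3) gives $B(1,\dots,1)>0$. If there is no such pair, the integrand of $B$ vanishes.
\end{IEEEproof}

\begin{corollary}\label{cor:threshold}
Fix the prior, the communication channel, and alphabets with $D>d$.
\begin{itemize}
\item[(a)] If $D\ge\min\{d+3,2d+1\}$, then $\Rc_1=\RAT$ for every transversal sensing channel.
\item[(b)] Otherwise, $\Rc_1\subsetneq\RAT$ on a nonempty $C^1$-open set of sensing channels. These channels are transversal and have $J_p(s)\succ0$ for all $s\in\Sc$ and positive $p$. If $D=d+1$, their region $\Rc_1$ is empty.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
(a) Either $k\ge3$, or $k=2>d$ and $\Gamma$ is empty. Apply Thm.~\ref{thm:main}.

(b) Here $k\le\min\{2,d\}$. Choose affine coordinates $s=(u,v)\in\RR\times\RR^{d-1}$ in which $f(\pm1,0)>0$. Take the standard self-crossing maps
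\begin{align*}
F_*(u,v)=\begin{cases}(u^2,\ u^3-u,\ v),&k=1,\\(u^2,\ u^3-u,\ v,\ uv_1),&k=2.\end{cases}
\end{align*}
They have rank $d$ everywhere and take no value three times. The ambiguous pairs are $\{(1,v),(-1,v)\}$, with $v_1=0$ if $k=2$. At each pair, the two tangent spaces span $\RR^D$. Let $F$ be the uniform channel plus a small positive multiple of $F_*$.

Any map that is $C^1$-close to $F$ near $\Sc$ has rank $d$ and is injective on balls of a fixed radius. By compactness, it takes no value three times on $\Sc$, and its ambiguous pairs are close to those of $F$. It is therefore transversal. By the implicit function theorem, it has an ambiguous pair near $\{(1,0),(-1,0)\}$. So $A(p)<\infty$ for positive $p$, while $\inf_pB(p)>0$ by Lemma~\ref{lem:convex}.

For $k=2$, Thm.~\ref{thm:main} now gives the strict inclusion. For $k=1$, a point of $\Rc_1$ would imply $(0,0)\in\Rc_{1/2}$, which Thm.~\ref{thm:main} excludes.
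\end{IEEEproof}

\section{Numerical Evaluation}\label{sec:num}
Let $s=(u,v)\in[-\frac54,\frac54]\times[-1,1]$, with independent coordinates that have rescaled $\mathrm{Beta}(3,3)$ laws. Then $f_0:=f(\pm1,0)=0.091125$. There are four inputs and a one-bit detector, with
\begin{gather*}
W(1|x,s)=\tfrac12\big(1+\sin\beta_x(s)\big),\\
(\beta_1,\beta_2,\beta_3,\beta_4)=(u^2-1,\ u^3-u,\ v,\ \theta uv),
\end{gather*}
where $0<\theta\le1$. All phases lie in $(-\pi/2,\pi/2)$. As in Cor.~\ref{cor:threshold}, the channel is transversal with $k=2$. The only ambiguous states are $(\pm1,0)$.

Input $x$ has Fisher information $J_x=\nabla\beta_x\nabla\beta_x^{\sf T}$, and
\begin{align*}
J_1+J_2+J_3=\mathrm{diag}(9u^4-2u^2+1,\,1)\succeq\mathrm{diag}(\tfrac89,1).
\end{align*}
Hence the uniform input has $A\le8.5$ for every $\theta$. At the two ambiguous states,
\begin{align*}
G_p=4\,\mathrm{diag}(p),\qquad\det J_p=4(p_1+p_2)(p_3+\theta^2p_4).
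\end{align*}
Each of the two ordered pairs has $|s-t|^2=4$ and $\mu$-mass $1/\theta$. By \eqref{eq:H2}, $H_2(a,a)=4\pi a\ln2$, so
\begin{align}
B(p)=2\pi f_0\ln2\,\sqrt{\Big(\frac1{p_1}+\frac1{p_2}\Big)\Big(\frac1{p_3}+\frac1{\theta^2p_4}\Big)}.\label{eq:Bex}
\end{align}
The Cauchy--Schwarz inequality gives
\begin{align*}
\min_pB(p)=8\pi f_0(1+1/\theta)\ln2\approx1.587\,(1+1/\theta).
\end{align*}

Suppose that the communication channel is noiseless. Then $\RAT$ contains $(2\text{ bits},8.5)$ for every $\theta$. For $\theta=0.1$, however, every code has $\alpha>17.4$, and $\alpha>22.5$ at a rate of two bits. The ratio of the true optimum to the ATBCRB value grows without bound as $\theta\to0$.

The ambiguity term also changes the design. For $\theta\le1/3$,
\begin{align*}
J_4\preceq\tfrac{41}{144}I\prec\tfrac8{27}I\preceq\tfrac13(J_1+J_2+J_3).
\end{align*}
Spreading the mass $p_4$ evenly over the other inputs therefore decreases $A$, so every minimizer of $A$ has $p_4=0$. But \eqref{eq:Bex} and the second inequality in \eqref{eq:pad} show that $n\,\mmse(x^n)\to\infty$ whenever input $4$ is used $o(n)$ times. No sublinear number of pilot symbols repairs the composition that minimizes the ATBCRB.

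A second example shows that transversality cannot be replaced by identifiability at every state of positive density. Take the scalar $\mathrm{Beta}(3,3)$ prior used in \cite{Seo}, an integer $m\ge2$, and
\begin{align*}
W(1|0,s)&=\tfrac12+s(1-s),\\
W(1|1,s)&=\tfrac12+(2s-1)s^m(1-s)^m .
\end{align*}
Then $F$ is injective on $(0,1)$ and $F'\ne0$ on $[0,1]$, so $A(p)<\infty$ for positive $p$. Condition (T1) fails at the pair $\{0,1\}$.

Reveal $T=\min\{S,1-S\}$ to the estimator. For any codeword, the two remaining states are equally likely, and the relative entropy between their output laws is at most $CnT^{2m}$. If $T\le cn^{-1/(2m)}$ with $c$ small, Pinsker's inequality shows that every test between them errs with probability at least $1/4$. The two states are then at least $1/2$ apart, so
\begin{align*}
\mmse(x^n)\ge\tfrac1{64}\P\big(T\le cn^{-1/(2m)}\big)\ge c'n^{-3/(2m)} .
\end{align*}
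Thus $\Rc_1$ is empty while $\RAT$ is not. Adding inputs whose outputs do not depend on $s$ gives the same conclusion for arbitrarily large $D$.

\section{Conclusion}
For finite alphabets with $D>d$, smooth positive transversal sensing channels, and continuous compactly supported prior densities, we have determined the rate-MSE region of fixed-state ISAC. The ATBCRB formula of \cite{Seo} is generically exact down to $D=\min\{d+3,2d+1\}$ and no further. Below this threshold, the region contains an explicit term that depends on pairs of distant states and is convex in the input distribution. This term can dominate the ATBCRB and change the optimal composition. We have not treated continuous outputs or unbounded states, and the exact region for non-transversal channels remains open.

\end{document}
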